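# Stability Without Sorting: Randomized Learning of Stable Matchings from $o(n^2\log n)$ Noiseless Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stable matching between two sides of $n$ agents can be found by sorting every preference list, at a cost of $\Theta(n^2\log n)$ pairwise comparisons. Gonczarowski, Nisan, Ostrovsky and Rosenbaum asked how many comparisons are needed in the worst case, and noted that no $o(n^2\log n)$ algorithm was known, even a randomized one. We give such an algorithm. When preferences are strict, both sides are unknown and comparisons are noiseless, a Las Vegas algorithm finds the proposer-optimal stable matching with $O(n^2\log n/\log\log n)$ expected comparisons on every profile. The same bound holds for stable roommates, which answers a question of Rosenbaum for randomized algorithms. The proof cuts the preference lists along matchings drawn from a posterior distribution and applies a local form of the opposition of interests between the two sides. Only comparisons are counted, and no bound on running time is claimed. The gap to the known $\Omega(n^2)$ lower bound remains open.

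## 1 Introduction

Must a market learn nearly all of its preferences before it can settle on a stable matching? Liu, Wang, Etesami and Li [13] argue that it need not. Their learner keeps a partial ordering for each agent and stops when all refinements share a stable matching, a situation they call a single island. That matching is super-stable in the sense of Irving [12]. Related stopping rules appear in [1, 3]. These works treat noisy feedback and give guarantees in terms of preference gaps. They do not show a worst-case saving over sorting as the market grows.

That question has been open even without noise. Stability can be verified with $O(n^2)$ comparisons, and finding a stable matching needs $\Omega(n^2)$ Boolean queries [9, 16]. Open Problem 1.1 of Gonczarowski et al. [9] asks for the worst-case number of comparisons. They observe that no $o(n^2\log n)$ algorithm is known, even with randomization and arbitrary communication between the sides. Rosenbaum [15, Remark 1.2] asks whether stable roommates needs $\Omega(n^2\log n)$ Boolean queries.

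This paper shows that both problems need asymptotically fewer comparisons than sorting. A first phase spends a small budget on each list entry. It either locates the entry closely or confines it to an interval that was unlikely beforehand. As a result, the unresolved pairs cannot be packed into small groups of agents at nearby ranks. A second phase cuts the lists along matchings drawn from the posterior. Pieces that retain many unresolved pairs must involve many agents. There are then few such pieces, and two independent draws rarely meet in one. This forces the draws to agree almost everywhere.

**Literature Comparison:** Table 1 lists the closest worst-case results.

| Work | Problem | Queries | Unknown preferences | Bound |
|---|---|---|---|---|
| [8], [11], after sorting | Marriage, roommates | Comparisons | All | $O(n^2\log n)$ |
| [4] | Marriage | Bits of ranks and list entries | All | $\Theta(n^2\log n)$, deterministic |
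| [9], [15] | Marriage, roommates | Boolean | All | $\Omega(n^2)$, randomized |
| [2] | Marriage | Comparisons | One side | $O(n^2)$ |
| This paper | Marriage, roommates | Comparisons | All | $O(n^2\log n/\log\log n)$, Las Vegas |

*Table 1: Query complexity with noiseless answers.*

The contributions, all for strict preferences and noiseless comparisons, are as follows.

- **Fewer Comparisons than Sorting:** A randomized algorithm that never errs finds the proposer-optimal stable matching with $O(n^2\log n/\log\log n)$ expected comparisons on every profile (Theorem 9).
- **Stable Roommates:** The same bound suffices to find a stable roommate matching or to report that none exists (Theorem 11).
- **Local Structure:** Blocking and dominated pairs balance inside each piece cut out by other matchings, up to a boundary term (Lemma 3).

Several ingredients are borrowed. Searching under a predicted distribution follows Fredman [7], and subdividing by random samples follows Clarkson and Shor [5]. Lemma 3 localizes the classical opposition of interests, and Lemma 4 uses rotations [10]. Lemma 12 is a chaining argument. The roommates reduction uses the bipartite double cover (see [6]) and medians of stable matchings (see [17]). We pass to the worst case by Yao's principle [18] and to comparisons by the Ramsey argument of Moran, Snir and Manber [14]. The resulting algorithms are not claimed to be computationally efficient.

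## 2 Preliminaries

**Stability & Matching:** The sides $\mathcal A$ and $\mathcal B$ have $n$ agents each, and every agent strictly ranks the other side. A *comparison* asks one agent which of two partners it prefers. An *edge* is a pair $(a,b)\in\mathcal A\times\mathcal B$. A *submarket* is a set $G$ of edges with the inherited preferences. A matching in $G$ is *stable* if no edge of $G$ joins two agents who prefer each other to their assignments, where being unmatched is worst.

Write $M\le M'$ if every agent of $\mathcal A$ weakly prefers $M$ to $M'$. We use these standard facts [8, 10].

- **(F1)** The stable matchings of $G$ all cover the same agents and form a distributive lattice under $\le$. If $M\le M'$ are stable, every agent of $\mathcal B$ weakly prefers $M'$. The least element $\mu(G)$ is the $\mathcal A$-optimal matching. Deferred acceptance with $\mathcal B$ proposing finds the greatest element.
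- **(F2)** Let $M$ be perfect and stable. A *suitor* of $b$ is a neighbour $a$ in $G$ who prefers $b$ to $M(a)$. If $b$ has suitors, let it *point* to the partner of its favourite suitor. If the pointers contain a cycle, giving each $b$ on the cycle its favourite suitor yields a smaller stable matching. If they contain no cycle, then $M=\mu(G)$.

**Parameters:** Logarithms are binary and $n$ is sufficiently large. Put
$$L=\lceil\sqrt{\log n}\,\rceil,\quad R=2^L,\quad J=\Big\lfloor\frac{\log\log n}{25}\Big\rfloor,\quad \kappa=n^{-2/J},\quad \varepsilon=\kappa/R^{11},$$
$$\gamma_j=R^{40^{J+1-j}}\ \ (0\le j\le J),\quad \beta=\frac{\varepsilon}{\gamma_0R^3},\quad \ell_i=R^{-i},\quad d_i=\frac{n\ell_i}{R^2}.$$
Then $R$ exceeds every fixed power of $\log n$, and $1/\kappa$ exceeds every fixed power of $R$. Since $\log\gamma_0=O((\log n)^{3/4})$, we have $\log(1/\beta)=O(\log n/\log\log n)$.

### 2.1 Partial Orderings by Windows

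Orient the lists of $\mathcal A$ from best to worst and those of $\mathcal B$ from worst to best. The words "earlier" and "later" refer to this orientation. The *half-edge* $(v,u)$ is the entry of partner $u$ in the list of $v$.

Let $m$ be the power of two with $n/(2R^3)<m\le n/R^3$. In each list choose $m-1$ uniformly random pivots and sort them. Cutting after each pivot divides the list into $m$ *buckets*. A *window* is a dyadic interval of buckets of one agent. Its length $|W|$ is the fraction of that agent's buckets it contains.

**Lemma 1 (Windows).** *Fix a distribution on profiles. With $O(n^2\log n/\log\log n)$ comparisons one can assign each half-edge a window containing it, and flag some half-edges as surprising, so that every unflagged half-edge is assigned a single bucket. With probability at least $1-2/n$, both of the following hold.*

- **(W1)** *Every window $W$ contains at most $Rn|W|$ entries.*
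- **(W2)** *For every set $\mathcal W$ of windows and set $Z$ of agents, at most $2\beta|\mathcal W||Z|+4(|\mathcal W|+|Z|)\log n$ surprising half-edges have their assigned window in $\mathcal W$ and their partner in $Z$.*

*Sketch of Proof:* Narrow down each entry until its window has conditional probability at most $\beta$, and take a union bound. (Proof in §A.1.)

Each edge has two assigned windows, and its *width* is the larger of their lengths. If an edge has a surprising half, then a surprising half attains its width.

## 3 Structural Properties & Algorithms

**The Opening Model:** We first work with numerical positions, which are removed in §A.2. Fix a window assignment satisfying (W2), a submarket $G$ and an integer $N$. In this model "edge" means an edge of $G$.

An *instance* $I$ gives each edge $e$ a position $p_v(e)=2(N(k-1)+\lambda)$ at each endpoint $v$. Here $k$ is a bucket of the assigned window and $\lambda\in\{1,\dots,N\}$ is a *label*. We require that positions at an agent are distinct, that (W1) holds, and that the stable matchings for the induced preferences are perfect. Let $\mu_I$ be the $\mathcal A$-optimal one.

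*Opening* an edge reveals both its positions. Edges with no surprising half are open from the start, free of charge. An edge that is not yet open is *hidden*.

A *point* is a pair $(v,t)$ with $v$ an agent and $t\in\mathbb R$. Identify bucket $k$ with the open interval $(2N(k-1)+1,\,2Nk+1)$, and a window with the open interval spanned by its buckets. The four endpoints of an edge's windows are its *corners*.

**Definition 1 (Candidate).** A *candidate* $\omega$ for $I$ consists of a perfect matching of $\mathcal A$ with $\mathcal B$, whose pairs are called *links*, an integer $\tau_v$ for each agent, and a number $\xi\in(0,1)$. A *real* link is an edge $e=(a,b)$ with $\tau_a=p_a(e)$ and $\tau_b=p_b(e)$. All links are real except possibly one *virtual* link $(a,b)$, which has $\tau_a$ odd and $\tau_b=0$. We require that
$$\text{no edge } e=(a,b)\text{ has both }\tau_a>p_a(e)\text{ and }\tau_b<p_b(e).\tag{1}$$
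The *threshold* of $v$ is $t_v(\omega)=\tau_v+\xi$. The *ends* of a link are the threshold points of its two agents.

Every stable matching of $I$ gives a candidate. The number $\xi$ only breaks ties. Candidates considered together always have distinct values of $\xi$, and may belong to different instances.

A candidate $\omega$ *passes* $(v,t)$ if $t_v(\omega)>t$. It *separates* two points if it passes exactly one, and it *splits* a link of another candidate if it separates its ends. A split link *blocks* $\omega$ if $\omega$ passes its $\mathcal A$-end, and is *dominated* by $\omega$ otherwise. Two candidates *conflict* if a real link of one blocks the other.

For $e=(a,b)$, let $C_e$ be the set of candidates that pass the earlier corner of $e$ at $a$ and do not pass its later corner at $b$.

**Lemma 2.** *Let $e=(a,b)$ be an edge.*

1. *A candidate that passes the later corner of $e$ at $a$ passes the earlier corner of $e$ at $b$.*
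2. *Every candidate in $C_e$ has a threshold in a window of $e$.*
3. *If $e$ is a real link of $\omega$ and blocks $\omega'$, then $\omega,\omega'\in C_e$, and their instances disagree on a position of $e$.*

*Proof.* Part 1 follows from (1), and part 2 from part 1. In part 3 the thresholds of $\omega$ lie in the windows of $e$, and $\omega'$ is later at $a$ and earlier at $b$. So both lie in $C_e$. If the instances agree on $e$, then $\tau'_a\ge p_a(e)$ and $\tau'_b\le p_b(e)$. By (1), one of these is an equality, so $e$ is a real link of $\omega'$ too. Blocking then requires both $\xi'>\xi$ and $\xi'<\xi$. ∎

### 3.1 Local Balance

**Definition 2 (Region).** A *region* $F$ is given by a finite set $K_F$ of candidates, its *cuts*, with a choice of "before" or "after" for each cut. It consists of the points lying strictly on the chosen side of each cut's threshold. Its *section* at an agent is an open interval, possibly empty.

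Let $X_F(\omega,\omega')$ count the links of either candidate that are split by the other and have an end in the closure of $F$. Let $Y_F(\omega,\omega')$ count the real links of either that block the other and have both ends in $F$. Define $V_F(\omega,\omega')$ likewise for virtual links. Put
$$D_F(\omega)=\sum_{\alpha\in K_F}X_F(\omega,\alpha),\qquad D_F^\circ=\sum_{\{\alpha,\alpha'\}\subseteq K_F}X_F(\alpha,\alpha').$$
A point lies in the closures of at most two disjoint regions. So for disjoint regions $F'\subseteq F$,
$$\textstyle\sum_{F'}X_{F'}\le4X_F.\tag{2}$$

**Lemma 3 (Local Balance).** *For candidates $\omega,\omega'\notin K_F$,*
$$X_F(\omega,\omega')\le2\big(Y_F(\omega,\omega')+V_F(\omega,\omega')+D_F(\omega)+D_F(\omega')+D_F^\circ\big).$$
*Moreover, among all links of $\omega$ and $\omega'$, as many block the other candidate as are dominated by it.*

*Proof.* Put $D=D_F(\omega)+D_F(\omega')+D_F^\circ$. Let $U$ be the set of agents whose section of $F$ contains a point after the threshold of $\omega$ and before that of $\omega'$. At each agent of $U$ these points form a bounded interval. We compute $\Delta=|U\cap\mathcal A|-|U\cap\mathcal B|$ in two ways.

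Each lower endpoint is an end of a link of $\omega$ or of a cut. There are three cases.

- No other member of $K_F\cup\{\omega,\omega'\}$ splits the link. Then its other end is also a lower endpoint, and the two agents cancel in $\Delta$.
- The link belongs to $\omega$, has both ends in $F$ and is split by $\omega'$. Every such link supplies exactly one lower endpoint. That endpoint is in $\mathcal A$ if the link blocks, and in $\mathcal B$ if it is dominated.
- Otherwise the link is counted in $D$, and it supplies only this endpoint.

The upper endpoints behave in the same way with $\omega'$ in place of $\omega$. Now a dominated link supplies an endpoint in $\mathcal A$, and a blocking link supplies one in $\mathcal B$.

Equate the two expressions for $\Delta$. Among the links of $\omega$ and $\omega'$ with both ends in $F$, the numbers of dominated and blocking links then differ by at most $D$. Every other link counted in $X_F$ is split by a cut, so there are at most $D$ of them. This proves the inequality. The last statement is the case $K_F=\emptyset$. ∎

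**Lemma 4 (Disagreement Causes Conflict).** *For every instance $I$ and $a\in\mathcal A$ there is a candidate $\mu_I^a$ for $I$ with the following property. If the threshold of $a$ lies in an earlier bucket in $\mu_{I'}$ than in $\mu_I$, then $\mu_I^a$ and $\mu_{I'}$ conflict.*

*Proof.* Follow the pointers of $\mu_I$ from $b_0=\mu_I(a)$. By (F2) they form a path $b_0,\dots,b_k$, where $b_k$ has no suitor. Link each $b_h$ with $h<k$ to its favourite suitor. Join $a$ and $b_k$ by a virtual link, lowering $\tau_a$ by one and setting $\tau_{b_k}=0$.

Suppose $(a',b')$ violates (1). No threshold in $\mathcal A$ has moved later, so $a'$ is a suitor of $b'$. Hence $b'\ne b_k$, and $b'$ is linked to $\mu_I(b')$ or to its favourite suitor. Both are at least as good as $a'$, a contradiction. So we have a candidate.

Under the hypothesis its virtual link is dominated by $\mu_{I'}$. By Lemma 3 some other link blocks, and all other links are real. ∎

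## 4 Online Learning

**Interaction Protocol:** A hidden state is drawn from a known distribution. It contains an instance and a candidate $\omega$ for that instance, with $\xi$ uniform and independent of the rest. The learner may open edges and draw independent samples from its current posterior $\pi$. The *transcript* records both.

**Theorem 5 (Rare Conflicts).** *In the opening model, for every such distribution, the learner can open at most $n^2/R$ hidden edges in expectation so that two independent samples from its final posterior conflict with probability at most $1/R$. This probability includes the randomness of the run.* (Proof in §B.4.)

**Watches:** A *watch* consists of a set $U$ of candidates, a *cap* $c$ and a set of attached edges. It *fires* the first time $\pi(U)>c$, and its edges are then opened. Between its other steps the learner processes firings until none is pending. A *moment* is a stopping time at which none is pending.

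The process $\pi(U)$ is a nonnegative martingale. By the maximal inequality, for each fixed edge $e$,
$$\Pr[e\text{ is attached and the watch fires}]\le\mathbb E\big[\mathbf 1[e\text{ is attached}]\,\pi(U)/c\big],\tag{3}$$
where $\pi$ is the posterior when the watch is set.

At the start, for each window $W$, set a watch on the candidates with a threshold in $W$. Give it cap $R^3|W|$ and attach the edges that have $W$ as an assigned window. By (W1) and (3), these watches open $O(n^2\log n/R^2)$ edges in expectation. At every moment, a hidden edge $e$ of width $\delta$ satisfies
$$\pi(C_e)\le\pi(\text{a threshold lies in a window of }e)\le2R^3\delta.\tag{4}$$

### 4.1 Recursive Covering

Write $\langle h\rangle_s$ for the mean of $h(\omega,\omega')$ over the run and over two independent samples from the posterior at moment $s$. Inside $\mathbb E$, the symbol $\omega$ denotes the hidden candidate. A fresh posterior sample has the same joint law with the preceding transcript as the hidden candidate.

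**Definition 3 (System).** A *level-$i$ system* is a family of disjoint regions determined by the transcript. Each region $F$ has a set $\Omega_F$ of *live* candidates, a base point $o_F$, and a nonempty set $E_F$ of initially hidden edges. Let $z_F$ be the number of agents incident with $E_F$. We require:

- **(S1)** Each edge of $E_F$ has width at most $\varepsilon\ell_i$ and both windows in $F$. Every hidden edge with both windows meeting $F$ belongs to $E_F$.
- **(S2)** The regions have at most $4n/\ell_i$ nonempty sections in total. Each agent incident with $E_F$ is incident with at least $d_i$ of its edges.
- **(S3)** Each $e\in E_F$ is attached to a *separation watch* with cap $R^3\ell_i$. It watches the candidates of $\Omega_F$ that separate $o_F$ from a corner of $e$. For each fixed $e$, the probability that this watch exists and ever fires is at most $R^{-2}$.

The system has *slack* $u\ge4$ if, at every moment $s$ after its creation,
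$$\Big\langle\sum_F\mathbf 1[\omega,\omega'\in\Omega_F]\,(X_F-2Y_F)_+\Big\rangle_s\le u,\tag{5}$$
and if also
$$\mathbb E\sum_F\mathbf 1[\omega\in\Omega_F]\,D_F(\omega)\le\frac u{\ell_i},\qquad\mathbb E\sum_FD_F^\circ\le\frac u{\ell_i^2}.\tag{6}$$

A subfamily of a system is a system with the same slack. A nonempty system has $\varepsilon\ell_i\ge1/m$, so every level-$L$ system is empty.

**Definition 4 (Cover).** A *rectangle* is a pair of watches, on sets $U,U'$ with caps $c,c'$. Its *weight* is $cc'$, and it is *active* until either watch fires. A *cover* of a system assigns finitely many rectangles to each region. A pair of candidates is *covered in $F$* if it lies in $U\times U'$ or $U'\times U$ for an active rectangle of $F$.

The cover has weight at most $\eta$ if its rectangle weights sum to at most $\eta$ on every run. It has *residual* $r$ if, at every moment $s$ after its creation,
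$$\Big\langle\sum_F\mathbf 1[\omega,\omega'\in\Omega_F\text{ and the pair is not covered in }F]\;Y_F\Big\rangle_s\le r.\tag{7}$$

**Lemma 6 (Refinement).** *Let $R^{200}\le\Phi\le\gamma_0$ and $\ell=\ell_{i+1}$. Consider a level-$i$ system with slack $u$ and all $z_F\le\Phi n\ell_i$, together with a cover of weight at most $\Phi^{-4}$ and residual $r$. One can drop some regions, opening all their edges, and divide each remaining $F$ into children. The children of $F$ have edge sets inside $E_F$ and a common live set $\Omega_F^+\subseteq\Omega_F$. This opens $O(n^2/R^2)$ edges in expectation, including later firings of the new watches, and has these properties.*

1. *The children form a level-$(i+1)$ system with slack $61(u+r)$.*
2. *A death watch on $\Omega_F\setminus\Omega_F^+$, with cap $4R^2\ell/\Phi$, is attached to $E_F$. Each fixed edge is attached to a death watch that fires with probability at most $R^{-2}$.*
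3. *Call an edge of $E_F$ lost if it is still hidden and belongs to no child. Lost edges have width at most $\varepsilon\ell$, and*
$$\mathbb E\sum_F\mathbf 1[\omega\in\Omega_F^+]\cdot\#\{\text{lost edges of }F\text{ that are real links of }\omega\}\le2(u+r)/\ell.$$

*Sketch of Proof:* Cut along $1/\ell$ posterior samples, keeping no two that form a covered pair. Uncovered pairs inherit their bound from the parent region. Covered pairs are rare, and Lemma 3 bounds their contribution. (Proof in §B.1.)

> **Algorithm 1: $\mathsf{Cover}_j(\mathcal P)$, for a level-$i_0$ system $\mathcal P$** (details in §B.3)
>
> 1. If $j=0$, return the empty cover. Otherwise put $\gamma=\gamma_j$, $\Phi=\gamma^5$ and $\mathcal P_{i_0}=\mathcal P$.
> 2. For $i=i_0,\dots,L-1$, set aside the *crowded* regions of $\mathcal P_i$, those with $z_F>\Phi n\ell_i$. Apply $\mathsf{Cover}_{j-1}$ to the other regions, and then Lemma 6, obtaining $\mathcal P_{i+1}$.
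> 3. Return a rectangle for each divided region, accounting for candidates that cease to be live there. Also return a rectangle for each of a few ancestors of the crowded regions.

**Lemma 7 (Covering).** *Let $0\le j\le J$. Let $\mathcal P$ be a level-$i_0$ system with slack $u$ and all $z_F\le\gamma_jn\ell_{i_0}$. Then $\mathsf{Cover}_j$ returns a cover of weight at most $\gamma_j^{-1/2}$ and residual $\kappa u+2n\kappa^j$. Apart from its recursive calls, it opens $O(Ln^2/R^2)$ edges in expectation.*

*Sketch of Proof:* The chosen ancestors are few, and a candidate rarely lies in $C_e$ for any of their relevant edges. So the rectangles have small total weight. They cover every blocking link except the lost ones, which are narrow. (Proof in §B.3.)

### 4.2 From Rare Conflicts to an Exact Matching

**Proposition 8 (Solving Submarkets).** *Fix a distribution on profiles. There is a preprocessing phase with $O(n^2\log n/\log\log n)$ expected comparisons that succeeds with probability at least $1-2/n$. After success, every list is divided into known consecutive blocks of $O(n/R)$ entries. Moreover, for every submarket $G$, one can then compute $\mu(G)$ with $O(n^2/R^{1/3})$ expected comparisons. Any matching returned is correct, whether or not the preprocessing succeeded.*

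*Sketch of Proof:* Theorem 5 and Lemma 4 locate the partners of most agents of $\mathcal A$. Truncating the lists accordingly leaves few edges to inspect. (Proof in §A.2.)

**Theorem 9 (Stable Marriage).** *There is a randomized algorithm using noiseless comparisons that always returns the $\mathcal A$-optimal stable matching. On every profile of strict complete preferences with $n$ agents per side, it makes*
$$O\!\left(\frac{n^2\log n}{\log\log n}\right)$$
*comparisons in expectation.*

*Proof.* For any distribution on profiles, apply Proposition 8 to the complete market. Switch to sorting all lists if a step is undefined or if $n^2\log n$ comparisons have been spent. Failed preprocessing then adds $O(n\log n)$ to the expected cost.

There are finitely many profiles, and finitely many always-correct comparison trees that never repeat a comparison. The minimax theorem therefore gives a mixture of such trees that meets the bound on every profile. ∎

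**Corollary 10 (A Single Island).** *Within the same expected number of noiseless comparisons, one obtains partial orderings whose refinements all have the same $\mathcal A$-optimal stable matching. That matching is super-stable, so the refinements form a single island in the sense of [13].*

*Proof.* Every profile consistent with the answers reaches the same leaf of an always-correct tree. ∎

### 4.3 An Application to Stable Roommates

Here an even number $n$ of agents each strictly rank all the others. A *solution* is a perfect matching in which no two agents prefer each other to their partners.

**Theorem 11 (Stable Roommates).** *There is a randomized algorithm using noiseless comparisons that always returns a solution or correctly reports that none exists. It makes $O(n^2\log n/\log\log n)$ comparisons in expectation on every profile.*

*Proof.* As in Theorem 9, it suffices to treat a fixed distribution and successful preprocessing. Let $\mathcal A$ and $\mathcal B$ be copies of the agent set, and let $G_0=\{(x,y):x\ne y\}$. Exchanging the copies, $M\mapsto M^{\mathsf T}$, reverses the lattice of stable matchings of $G_0$. Solutions correspond to its perfect fixed points.

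A *floor* $f$ names a worst allowed partner $f(x)$ for each agent. Let $G_f$ consist of the edges $(y,x)\in G_0$ for which $x$ weakly prefers $y$ to $f(x)$. Put $M_f=\mu(G_f)$. If $M_f$ is perfect, it is stable in $G_0$. Call $f$ *feasible* if $M_f$ is perfect and $M_f\le M_f^{\mathsf T}$. One call to Proposition 8 and $n$ comparisons test this. Two facts follow from (F1).

- If a solution $S$ respects $f$, then $f$ is feasible. Indeed, $S$ is stable in $G_f$, so $M_f$ is perfect and $M_f\le S=S^{\mathsf T}\le M_f^{\mathsf T}$.
- If $f$ is feasible and a solution $S$ exists, then some solution respects $f$. Indeed, $(S\vee M_f)\wedge M_f^{\mathsf T}$ is at least $M_f$, and by distributivity it equals its own transpose.

Start with the floor that allows everything. We maintain that, if a solution exists, one respects $f$. Let $T(f)$ be the set of pairs allowed by both members, and let $d=\lceil n/\log n\rceil$.

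In one iteration, call a pair of $T(f)$ *low* if it is among the $d$ worst pairs of $T(f)$ for either member. Let $g(x)$ be the $d$-th best partner of $x$ among its non-low pairs in $T(f)$. If there are fewer than $d$, let $g(x)=f(x)$. Let $f_k$ equal $g$ on the agents $x_1,\dots,x_k$ and $f$ elsewhere.

If $f_0=f$ is infeasible, report that no solution exists. If $f_n=g$ is feasible, sort $T(g)$, which has at most $2nd$ pairs, with $O(n^2)$ comparisons. Pairs outside $T(g)$ cannot block a perfect matching inside it, so this decides the instance.

Otherwise, binary search finds $k$ with $f_{k-1}$ feasible and $f_k$ infeasible. If a solution exists, then some solution $S$ respects $f_{k-1}$ but not $f_k$. Agent $x_k$ prefers each of its $d$ best non-low partners $y$ to $S(x_k)$. Hence each such $y$ prefers $S(y)$ to $x_k$. Raise $f(y)$ to $x_k$ for these $d$ agents. This preserves the invariant and removes at least $d^2/2$ pairs from $T(f)$.

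There are thus $O(\log^2n)$ iterations and $O(\log^3n)$ feasibility tests. Finding the low pairs, the floor $g$ and the graphs $G_{f_k}$ requires sorting $O(1)$ blocks per agent per iteration. The total cost after preprocessing is $O(n^2)$. ∎

## 5 Conclusion

With noiseless comparisons and randomization, stable marriage and stable roommates both need asymptotically fewer comparisons than sorting the lists, on every profile. The saving proved here is a factor of order $\log\log n$. It is limited by the recursion depth, since $\log\gamma_j$ shrinks by a constant factor at each step. We do not know whether $O(n^2)$ comparisons suffice. The argument also gives no deterministic algorithm, no efficient algorithm, and no guarantee for noisy feedback.

## AI Use Statement

This paper was written by an AI system. Its proofs have not been independently refereed.

## Appendix A: Algorithmic Theory

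### A.1 Proof of Lemma 1

Sorting the pivots costs $O(nm\log n)$ comparisons. A bucket with more than $Rn/m$ entries contains $\lfloor Rn/m\rfloor$ consecutive non-pivots. Such a run exists with probability at most $2n^2e^{-R/2}\le1/n$. This gives (W1).

Fix the pivots and process the half-edges in a fixed order. For the current half-edge $(v,u)$, call a window of $v$ *likely* if it contains $u$ with probability greater than $\beta$, given all earlier answers. The maximal unlikely windows and the likely single buckets partition the list into intervals.

Each of these intervals is one half of a likely window, and there are fewer than $1/\beta$ likely windows of each length. So there are at most $2\log m/\beta$ intervals. Binary search against pivots finds the one containing $u$ with $O(\log(1/\beta))$ comparisons. Assign it to $(v,u)$, and flag $(v,u)$ if it is unlikely.

Fix nonempty $\mathcal W$ and $Z$, and let $\sigma$ be the count in (W2). Given the past, a half-edge $(v,u)$ with $u\in Z$ contributes with probability at most $\beta$ times the number of windows of $v$ in $\mathcal W$. Hence $\mathbb E\,2^\sigma\le e^{\beta|\mathcal W||Z|}$. By Markov's inequality the bound fails with probability at most $n^{-4(|\mathcal W|+|Z|)}$.

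There are at most $n^2$ windows and at most $n^2$ agents. The total failure probability is therefore at most $\sum_{p,q\ge1}n^{-2(p+q)}\le1/n$. ∎

### A.2 Proof of Proposition 8

**Padding:** Give each agent $v$ a dummy $v^\circ$ on the other side. Agent $v$ ranks all dummies below its real partners, and $v^\circ$ ranks $v$ first. Fix all remaining rankings arbitrarily. Extend any submarket $G$ by the edges $vv^\circ$ and all edges between dummies.

Every stable matching of the extension is perfect. An unmatched real agent would block with its dummy, and unmatched dummies on opposite sides would block together. The stable matchings of the extension restrict to exactly those of $G$. Padding doubles $n$, which changes only constants. So we may assume that all stable matchings of $G$ are perfect.

**Preprocessing:** Apply Lemma 1. Success means that (W1) and (W2) hold. Locate every half-edge in a window of length $R^{-2}$; these windows are the blocks. Sort the unflagged half-edges within their buckets. Under (W1) a bucket has at most $2R^4$ entries, so these two steps cost $O(n^2L)$ comparisons.

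**An Estimate in the Opening Model:** Fix $G$ and any distribution on pairs $(I,a^*)$ with $a^*\in\mathcal A$. Let $\bar a\in\mathcal A$ be uniform. Let the hidden candidate be $\mu_I$, $\mu_I^{a^*}$ or $\mu_I^{\bar a}$, each with probability $1/3$. This choice and $\bar a$ are independent of $(I,a^*)$ and of the transcript.

Apply Theorem 5 and draw a final posterior sample, with instance $I'$. For each $a\in\mathcal A$, output the bucket $y_a$ of its threshold in $\mu_{I'}$. Let $k_a$ be the corresponding bucket for $\mu_I$, and define the loss
$$\mathbf 1[y_{a^*}<k_{a^*}]+\frac1n\#\{a:y_a>k_a\}.$$

Given the transcript, the hidden state and the final sample are independent posterior samples. By Lemma 4, they conflict if $y_{a^*}<k_{a^*}$ and their candidates are $\mu_I^{a^*}$ and $\mu_{I'}$. They also conflict if their candidates are $\mu_I$ and $\mu_{I'}^{a}$ with $y_a>k_a$. Each term of the loss therefore has mean at most $9/R$.

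Stop with an arbitrary output before exceeding $n^2/\sqrt R$ openings. By Markov's inequality the mean loss is now at most $3/\sqrt R$. By the minimax theorem, one randomized strategy with this budget achieves that bound for every pair $(I,a^*)$.

**Removing the Labels:** Write this strategy as a distribution on the next action after each history of revealed positions. The set of actions does not depend on $N$. Consider histories with distinct labels. The *pattern* of a history is obtained by replacing its labels with their ranks.

Colour each set $S$ of at most $2n^2$ labels by a table. For each pattern with $|S|$ labels, the table lists the action probabilities after the history with that pattern and label set $S$, rounded to multiples of a small $\zeta$. The number of colours does not depend on $N$. By Ramsey's theorem, for large $N$ there is a set $S^*$ of $2n^2$ labels on whose subsets the colour depends only on size.

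Give each agent $n$ consecutive members of $S^*$, imagined as assigned in order along its list. This turns the true profile into an instance. The pattern of a history is then determined by the buckets of the opened half-edges and their order at each agent. This information is known for the initially open edges, and costs $O(\log n)$ comparisons for each further opening.

The pattern determines the action probabilities up to $\zeta$. For small enough $\zeta$, a comparison algorithm can thus follow the strategy with mean loss at most $4/\sqrt R$, for every $a^*$.

**Finishing:** Run this algorithm $\lceil\log n\rceil$ times independently, and let $y_a$ be the latest bucket returned for $a$. Let $H$ consist of the edges $(a,b)\in G$ that lie in or before the block containing $y_a$.

With probability at least $1-n(4/\sqrt R)^{\log n}\ge1-1/n$, the submarket $H$ contains $\mu=\mu(G)$. Call $(a,b)\in H$ an *excess* edge if $a$ prefers $\mu(a)$ to $b$. The number $Q$ of excess edges has mean $O(n^2\log n/\sqrt R)$.

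Run deferred acceptance on $H$ with $\mathcal B$ proposing. If the result is not perfect, sort all lists and solve $G$ directly. Otherwise the result is stable in $G$, and all suitor edges lie in $H$. Apply (F2) until no cycle remains, which gives $\mu$.

In both stages each $b$ reads its list in $H$ from the best entry down, sorting the $H$-entries of a block when it reaches that block. Each edge read is inserted into a sorted list at its other endpoint. No other comparisons are needed.

Suppose $\mu\subseteq H$. Then $\mu$ is stable in $H$, so deferred acceptance ends with a perfect matching and never takes $b$ below $\mu(b)$. The favourite suitor of $b$ under $\mu$, if there is one, is a suitor under every stable matching, so $b$ never reads past it. Every other entry read by $b$ is $\mu(b)$ or an excess edge.

Hence at most $Q+2n+n^2/R$ edges are sorted. The expected cost of the whole call is $O(n^2\log^2n/\sqrt R)=O(n^2/R^{1/3})$. ∎

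## Appendix B: Learning Theory

We first record a consequence of (W2). Consider disjoint regions $F$ with sets $E_F$ of initially hidden edges whose windows lie in $F$. Suppose $z_F\le z$ for all $F$ and $\sum_Fz_F\le4nm$. For each $F$, apply (W2) to the agents incident with $E_F$ and the windows in $F$ longer than $x$. There are at most $\min(4n/x,\,4nm)$ such windows in total. Hence
$$\#\{e\in\textstyle\bigcup_FE_F:\ e\text{ is wider than }x\}\le8\beta nz/x+32nm\log n.\tag{8}$$

### B.1 Proof of Lemma 6

**Construction:** Let $w_F$ be the total weight of the rectangles of $F$.

1. If $w_F>\ell^2/\Phi$, open $E_F$ and drop $F$. In the other regions, open the edges wider than $\varepsilon\ell$. Process all firings. The resulting moment is the *sampling moment*.

2. Draw $1/\ell$ independent posterior samples, used for all regions. For each $F$ put
$$\deg_F(\omega)=\sum\big(c'\,\mathbf 1[\omega\in U]+c\,\mathbf 1[\omega\in U']\big),$$
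where the sum is over its currently active rectangles. Start with $\Omega=\{\omega\in\Omega_F:\deg_F(\omega)\le\ell\}$ and go through the samples in order. If a sample $\alpha$ lies in $\Omega$, *keep* it for $F$, and remove from $\Omega$ every candidate that forms a covered pair with $\alpha$ in $F$. Let $\Omega_F^+$ be the final set $\Omega$.

3. Mark each hidden edge of $E_F$ that has a sample's threshold in one of its windows. Divide $F$ into regions $F'$ by adding the kept samples to its cuts. Let $E_{F'}$ consist of the unmarked hidden edges of $E_F$ with both windows in $F'$. While some agent has positive degree below $d_{i+1}$ in $E_{F'}$, remove and mark its edges there.

4. The children are the regions $F'$ with $E_{F'}\ne\emptyset$. Choose $o_{F'}$ to be a corner of an edge of $E_{F'}$. Set the separation and death watches, and then open the marked edges.

The children satisfy (S1) by construction. The samples add at most $2n/\ell$ sections, so (S2) holds as well.

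**Openings:** At most $\Phi^{-3}\ell^{-2}$ regions are dropped, and each has at most $(\Phi n\ell_i)^2$ edges. They contribute at most $R^2n^2/\Phi$ openings. By (8) there are $O(n^2/R^2)$ wide edges. By (4), thresholds mark at most $2R^3\varepsilon n^2$ edges in expectation. Low degrees mark at most $d_{i+1}\cdot4n/\ell=4n^2/R^2$ edges. The new watches open at most $2n^2/R^2$ edges in expectation, by the next two paragraphs.

**Death Watches:** At the sampling moment, $\deg_F$ has posterior mean at most $2w_F$. An independent pair is covered in $F$ with probability at most $2w_F$. Averaged over the samples, therefore,
$$\mathbb E\,\pi(\Omega_F\setminus\Omega_F^+)\le2w_F/\ell+2w_F/\ell\le4\ell/\Phi.$$
Now (3) gives property 2.

**Separation Watches:** Fix $F$ and two bucket endpoints $p,q$. The set of candidates in the current $\Omega$ that separate $p$ and $q$ only shrinks during step 2. If no kept sample separates $p$ and $q$, then every sample missed the current set. The probability that this happens while the final set has posterior mass above $R\ell/8$ is at most $(1-R\ell/8)^{1/\ell}\le e^{-R/8}$.

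There are at most $n^6$ triples $(F,p,q)$, and $n^6e^{-R/8}\le R\ell/2$. Outside this failure event, every separation watch starts with mass at most $4\cdot R\ell/8$. So (3) gives (S3).

**Slack:** Since $X_F\le(X_F-2Y_F)_++2Y_F$, inequalities (5) and (7) give, at the sampling moment and all later moments,
$$\Big\langle\sum_F\mathbf 1[\omega,\omega'\in\Omega_F\text{ and the pair is not covered in }F]\;X_F\Big\rangle_s\le u+2r.\tag{9}$$

Define $\widetilde D_F(\omega)$ and $\widetilde D_F^\circ$ like $D_F(\omega)$ and $D_F^\circ$, still using $X_F$, but summing over the old cuts and the kept samples.

If $\omega\in\Omega_F^+$ and $\alpha$ is kept, then both are live in $F$ and the pair is uncovered at the sampling moment. The same holds for two kept samples. The hidden candidate and the samples are independent draws from the posterior at that moment. So (6) and (9) give
$$\mathbb E\sum_F\mathbf 1[\omega\in\Omega_F^+]\widetilde D_F(\omega)\le\frac u{\ell_i}+\frac{u+2r}\ell\le\frac{2u+2r}\ell,\tag{10}$$
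$$\mathbb E\sum_F\widetilde D_F^\circ\le\frac u{\ell_i^2}+\frac u{\ell\,\ell_i}+\frac{u+2r}{\ell^2}\le\frac{3u+2r}{\ell^2}.\tag{11}$$
The three terms in (11) count pairs with zero, one and two kept samples. By (2), the children satisfy (6) with slack $12(u+r)$.

For (5), fix a later moment and divide the pairs according to whether they are then covered in the parent $F$. By (2) and (9), uncovered pairs contribute at most $4(u+2r)$.

For a covered pair, Lemma 3 and (2) give
$$\sum_{F'\subseteq F}(X_{F'}-2Y_{F'})_+\le2\sum_{F'\subseteq F}V_{F'}+8\big(\widetilde D_F(\omega)+\widetilde D_F(\omega')+\widetilde D_F^\circ\big).$$
A pair has at most two virtual links, so the first term sums to at most $4$ over all $F$. For fixed $\omega\in\Omega_F^+$, the candidates forming a covered pair with it have posterior mass at most $\deg_F(\omega)\le\ell$. All covered pairs together have mass at most $2w_F\le\ell^2$.

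By (10) and (11), covered pairs contribute at most $4+8(7u+6r)$. The total is at most $60u+56r+4\le61(u+r)$, which completes property 1.

**Lost Edges:** The windows of a lost edge contain no sample's threshold, and they lie on different sides of a kept sample. If the edge is a real link of $\omega$, it is therefore counted in $\widetilde D_F(\omega)$. So (10) and step 1 give property 3. ∎

### B.2 A Bound on Crossing Probabilities

Consider the moment at which step 2 of $\mathsf{Cover}_j$ ends, and let $\pi$ be the posterior then. Call an edge *spoiled* if one of its separation watches in the systems $\mathcal P_i$ has fired, or one of its death watches from their refinements has fired. Spoiled edges are open, and their expected number is $O(Ln^2/R^2)$.

Let $z'_F$ be the number of agents incident with unspoiled edges of $E_F$. This number cannot increase from a region to its children.

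**Lemma 12 (Crossing).** *Let $F\in\mathcal P_i$, and let $\rho\ge0$ be an integer with $R^\rho\le\gamma$. Let $E'$ be a set of unspoiled edges of $E_F$. Suppose that for each $h=i,\dots,i+\rho$, every edge of $E'$ belongs to $E_{F_h}$ for some $F_h\in\mathcal P_h$ with $z'_{F_h}\ge z'_F\ell_h/\ell_i$. Then deleting at most $2d_iz'_F$ edges from $E'$ leaves a set $E''$ with*
$$\pi\Big(\Omega_F\cap\bigcup_{e\in E''}C_e\Big)\le R^7\Big(\ell_i+\frac{z'_F}{nR^\rho}\Big).$$

*Proof.* Assume $E'\ne\emptyset$. All events below are intersected with $\Omega_F$.

**Closeness:** Let $f$ be an unspoiled edge of one of the regions $F_h$. By the caps on its death watches, a candidate ceases to be live between $F$ and $F_h$ with probability at most $8R\ell_i/\Phi\le\ell_h$. Hence a corner of $f$ is separated from $o_{F_h}$ with probability at most $2R^3\ell_h$. Two corners of unspoiled edges of the same $F_h$ are separated with probability at most $4R^3\ell_h$.

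**Deletion:** Consider $a\in\mathcal A$. If it has fewer than $d_i$ edges in $E'$, delete them. Otherwise, let $t$ be the $\lceil d_i\rceil$-th earliest of their later corners at $a$, counted with multiplicity. Delete the edges whose window at $a$ starts before $t$.

Fewer than $d_i$ of these windows end before $t$. The others all contain the bucket ending at $t$, so they lie in one window of length at most $\varepsilon\ell_i$. By (W1) they belong to at most $Rn\varepsilon\ell_i\le d_i$ edges.

Do the same in the reverse direction at each $b\in\mathcal B$, again with respect to the original $E'$. This defines $E''$.

Now let $e=(a,b)\in E''$ and $\omega\in C_e$. Then $\omega$ passes the later corners at $a$ of at least $d_i$ edges of $E'$. By Lemma 2(1) it passes the earlier corners at their other endpoints. These endpoints form a set $Z_a$ of at least $d_i$ distinct agents, which depends only on $a$.

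**Landmarks:** Any $n^2$ or fewer subsets of a $z$-element set, each of size at least $q$, have a hitting set of size at most $Rz/q$, by random sampling. Apply this among the $z'_F$ agents incident with unspoiled edges of $F$.

For $i\le h\le i+\rho$, we obtain a set $Q_h$ of at most $R\ell_i/\ell_h$ agents that contains an endpoint of an unspoiled edge of every $F_h$. We also obtain a set $Q_{i+\rho+1}$ of at most $Rz'_F/d_i$ agents that meets every $Z_a$.

Let $P_h$ be the set of corners of unspoiled edges of the regions $F_h$, and put $P_{i+\rho+1}=P_{i+\rho}$. Then $P_{h+1}\subseteq P_h$. Let $\Lambda_h$ contain the earliest point of $P_h$ at each agent of $Q_h$ that has one. By the preceding step, every $\omega\in\bigcup_{e\in E''}C_e$ passes a point of $\Lambda_{i+\rho+1}$.

**Chaining:** Each $p\in\Lambda_{h+1}$ is a corner of an unspoiled edge of some $F_h$. Choose such a corner $p^+$ for the same $F_h$ at an agent of $Q_h$. If $\omega$ passes $p$ and does not separate $p$ from $p^+$, then it passes a point of $\Lambda_h$.

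So $\omega$ passes $o_F$, unless it separates some $p$ from $p^+$ or separates a point of $\Lambda_i$ from $o_F$. These exceptions have total probability at most
$$\frac{Rz'_F}{d_i}\,4R^3\ell_{i+\rho}+\sum_{h=i}^{i+\rho-1}\frac{R\ell_i}{\ell_{h+1}}\,4R^3\ell_h+2R^4\ell_i\le\frac{R^7}2\Big(\ell_i+\frac{z'_F}{nR^\rho}\Big).$$

Apply the mirror argument from the $\mathcal B$-end of $e$, using latest corners and the contrapositive of Lemma 2(1). It shows that $\omega$ does not pass $o_F$, outside exceptions with the same probability bound. Every candidate in the union of the sets $C_e$ is therefore exceptional in one of the two arguments. ∎

### B.3 Proof of Lemma 7

Use induction on $j$. For $j=0$ the empty cover has residual $2n$, since two candidates have $2n$ links in total.

Let $j\ge1$. The recursive calls are valid because $\Phi=\gamma_j^5\le\gamma_{j-1}$. They return covers of weight at most $\gamma_{j-1}^{-1/2}=\Phi^{-4}$, so Lemma 6 applies.

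Put $r_*=2n\kappa^{j-1}$. If $\mathcal P_i$ has slack $u_i$, the recursive call has residual $r_i=\kappa u_i+r_*$, and $u_{i+1}=61(u_i+r_i)$. Thus $u_{i+1}+r_*\le123(u_i+r_*)$, and
$$\sum_i(u_i+r_i)\le123^L(u+r_*)\le R^7(u+r_*).\tag{12}$$

At the moment considered in §B.2 we create two kinds of rectangles. Each uses a *crossing event* $\Omega_F\cap\bigcup_{e\in E''}C_e$ from Lemma 12. Its watch is attached to $E''$, and its cap is at least $R^2$ times the bound in that lemma. After all these watches are set, the deleted edges are opened. Each rectangle is assigned to the region of $\mathcal P$ containing its region $F$.

**Rectangles for Divided Regions:** For each divided $F\in\mathcal P_i$, apply Lemma 12 with $\rho=0$ to all unspoiled edges of $E_F$. Since $z_F\ge d_i$, the cap $2R^{11}z_F/n$ suffices. Pair this watch with the death watch of $F$. By (S2), these rectangles have total weight at most $32R^{12}/\Phi$ at each level.

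**Rectangles for Crowded Regions:** If more than half the edges of a crowded region are spoiled, open all its edges, along with the deleted edges above. Any other crowded region $F^*\in\mathcal P_k$ has at least $\Phi n\ell_kd_k/4$ unspoiled edges. A bipartite graph on $z$ vertices has at most $z^2/4$ edges, so
$$z'_{F^*}\ge n\ell_k\sqrt\Phi/R\ge\gamma^2n\ell_k.$$

Define the *anchor* of $F^*$ as its last ancestor $F\in\mathcal P_i$ with $z'_F\le\gamma n\ell_i$. It exists by the hypothesis on $\mathcal P$. From $z'_F\ge z'_{F^*}$ we get $\ell_k\le\ell_i/\gamma$. Every later region $F_h$ on the way to $F^*$ satisfies
$$z'_{F_h}>\gamma n\ell_h\ge z'_F\ell_h/\ell_i.$$

For each anchor $F$, apply Lemma 12 with $R^\rho=\gamma$ to the unspoiled edges of the crowded regions anchored at $F$. The resulting bound is at most $2R^7\ell_i$. Give the watch cap $2R^9\ell_i$ and pair it with itself.

An anchor has $z_F>\gamma n\ell_{i+1}$. By (S2), level $i$ therefore has at most $4R/(\gamma\ell_i^2)$ anchors, with total weight at most $16R^{19}/\gamma$. Summing both kinds of rectangles over the levels gives weight at most $R^{20}/\gamma\le\gamma^{-1/2}$.

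**Residual:** Fix a later moment and posterior samples $\omega,\omega'$ that are live in a region $F_0$ of $\mathcal P$. Let $e$ be a real link of $\omega$ that blocks $\omega'$ and has both ends in $F_0$. By Lemma 2(3), $e$ is hidden and $\omega,\omega'\in C_e$. By (S1), $e\in E_{F_0}$. Since $e$ is hidden, it is unspoiled, it was never deleted, and no watch attached to it has fired.

Follow the regions whose edge sets contain $e$, until $e$ reaches a crowded region or is lost.

- If either candidate ceases to be live on the way, take the first divided region where this happens. Its rectangle covers the pair.
- If both stay live and $e$ reaches a crowded region, the rectangle of its anchor covers the pair.
- Otherwise $e$ is lost in some $F\in\mathcal P_i$, and $\omega\in\Omega_F^+$.

Only the last case contributes to (7). There $\omega'$ lies in $C_e$ with probability at most $2R^3\varepsilon\ell_{i+1}$, by (4). Count the links of both candidates, and use Lemma 6(3) and (12). The residual is at most
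$$2\sum_i\frac{2(u_i+r_i)}{\ell_{i+1}}\cdot2R^3\varepsilon\ell_{i+1}\le8R^{10}\varepsilon(u+r_*)\le\kappa u+2n\kappa^j.$$

**Openings:** At each level, the refinement, the deletions and the crossing watches open $O(n^2/R^2)$ edges in expectation, by Lemma 6, (S2) and (3) respectively. The crowded regions opened in full contain at most twice as many edges as are spoiled. The total is $O(Ln^2/R^2)$. ∎

### B.4 Proof of Theorem 5

Set the window watches. Open all hidden edges wider than $\varepsilon$; by (8) there are $O(n^2/R^2)$ of them. Then repeatedly open the hidden edges at any agent that has fewer than $d_0$ of them. This opens at most $2n^2/R^2$ more.

If no hidden edge remains, Lemma 2(3) rules out conflicts. Otherwise take the single region with no cuts, with all candidates live and all remaining hidden edges as its edge set. This is a level-$0$ system, whose separation watches have caps above $1$ and never fire. It has slack $4$ by Lemma 3, and $z_F\le2n\le\gamma_Jn$.

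Apply $\mathsf{Cover}_J$. By Lemma 7 the cover has weight at most $R^{-20}$ and residual $4\kappa+2/n$. A conflicting pair is either covered or contributes at least one to (7). So the probability of conflict is at most
$$2R^{-20}+4\kappa+2/n\le1/R.$$

The recursion makes at most $L^J$ calls with $j\ge1$, and $L^{J+1}=2^{O((\log\log n)^2)}=o(R)$. The expected number of openings is therefore
$$O\big((L^{J+1}+\log n)\,n^2/R^2\big)\le n^2/R.\qquad∎$$
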